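# On the Hardness of Gaussian Prediction from Data Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurements are often taken one at a time, with earlier readings deciding which later ones are made. Such data are missing at random, and likelihood inference may ignore how they were selected. We ask whether they can also be learned from efficiently, in the textbook case of a $d$-dimensional Gaussian with unknown covariance. The task is to predict an observed entry from the observed entries before it. Polynomially many records always suffice, and polynomial time suffices when selection is independent of the values. We prove two lower bounds when it is not. First, if learning parity with noise is hard, no polynomial-time learner does noticeably better than predicting zero, even with a known selection rule and a polynomial condition number. Under the low-noise form of the assumption, this happens while the optimal predictor removes 99% of the variance. Second, at bounded condition number and inverse-polynomial accuracy, the running time $d^{O(\log d)}$ of polynomial regression is matched by an unconditional statistical-query lower bound. The first result also rules out efficient regret $\mathrm{poly}(d)\,T^{1-c}$ against the Kalman filter when sensors are polled in response to past readings.

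## 1 Introduction

In a *sequentially collected* record, what is measured depends on what has been seen. A physician orders a test because of an earlier result. A scheduler polls a sensor because another reported something unusual. The unread entries are then *missing at random* in Rubin's sense [1], and the selection rule factors out of the likelihood. This is the justification for fitting a multivariate normal to incomplete data by EM [2].

Three facts make this problem look easy. The optimal predictor is ordinary Gaussian conditioning, whatever the rule. The model has $O(d^2)$ parameters, so polynomially many records suffice to predict well. And if selection is independent of the values, averaging the available products $x_ix_j$ gives an efficient learner. Under value-dependent selection those averages are biased, while the likelihood can have several modes [3]. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for the resulting question: *can one learn to predict efficiently from Gaussian data that are missing at random?*

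We give two negative answers. Theorem 1 shows that the problem is as hard as learning parity with noise (LPN). Theorem 2 shows that a quasi-polynomial obstruction remains at bounded condition number. Both have unconditional statistical-query (SQ) versions (Cor. 1).

| Selection | Condition number | Records needed | Computation |
|---|---|---|---|
| Independent of the values | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| Sequential | $O(1)$ | $\mathrm{poly}(d)$ | $d^{O(\log d)}$; SQ lower bound $d^{\Omega(\log d)}$ |
| Sequential | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ | LPN-hard; SQ lower bound $2^{d^{\Omega(1)}}$ |

*Table 1. Prediction to inverse-polynomial accuracy. The upper bounds use standard methods. The lower bounds are new.*

The construction is a chain of Gaussian blocks joined by secret signs. Each block reveals its neighboring signs through two linear statistics of its readings. The rule keeps reading until both statistics are exponentially close to zero. The individual signs then disappear from the likelihood, but their product still correlates the two ends of the chain.

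The instances are exactly Gaussian and centered. The rule is efficient, known to the learner, and independent of the secret. The learner may use any form of predictor. The rule is purpose-built, however, and we make no claim about typical data sets.

The proof draws on optional stopping [4], the encoding of parities in chains [5, 6], and the Hadamard addressing of Bernstein and Vazirani [7]. The new step is to use optional stopping to cancel the low-order information in a Gaussian likelihood while preserving a high-order term.

## 2 Related work

**Estimation from incomplete records.** For monotone patterns the Gaussian likelihood factors into regressions [8]. Efficient guarantees for non-monotone patterns typically assume selection independent of the values [9, 10], as does the local analysis of EM in [11]. Inverse probability weighting [12] needs selection probabilities that are known or modeled, and bounded below. Our rules are a special case of the randomized monotone mechanisms of Robins and Gill [13].

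**Prediction with missing values.** Hazan, Livni and Mansour [14] learn with polynomials in the missingness indicators. Le Morvan et al. [15] observe that the Gaussian predictor keeps its form when data are missing at random, and approximate it by a Neumann series. Proposition 1(iii) uses their idea. Corollary 1 shows that its cost is necessary for SQ algorithms at bounded condition number.

**Online filtering.** With complete observations, least squares has polylogarithmic regret against the Kalman filter [16]. Anava, Hazan and Zeevi [17] allow arbitrary values and missingness, and compete with autoregressive predictors. Recent work also identifies structured systems from missing observations [18]. In Corollary 2 the model is correctly specified, and only the schedule reacts to the data.

**Hardness of distribution learning.** Noisy parity is embedded in automata and hidden Markov models in [5, 6], where a discrete state accumulates the parity. Truncated Gaussians are SQ-hard to learn when the truncation set is unknown [19]. Here the complete data are jointly Gaussian and the selection is public.

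## 3 Setup: the model and the reading rule

**Definition 1 (Sequential rule; record).** Let $x\sim N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma_{dd}=1$ and $\Sigma$ has condition number at most $\kappa$. A *sequential rule* visits the coordinates in order. It decides whether to read each one using only its earlier readings and its own coins. It is *exogenous* if it uses only its coins. A *record* lists the indices read and their values.

For fixed coins, the event that the rule has so far read exactly the set $S$ is determined by $x_S$. So is its next decision. Conditioning on the readings and coins is therefore ordinary conditioning on $x_S$. This property is called *ignorability*.

**Definition 2 (Prediction).** The *target* is $Y=x_d$, and $\mathcal R$ is the event that it is read. A predictor $f$ is a function of the earlier readings $(S,x_S)$. Put
$$R(f)=\mathbb E[(Y-f)^2\mathbf 1_{\mathcal R}],\qquad \operatorname{gain}(f)=R(0)-R(f)\le1.$$
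By ignorability, the optimal predictor is $\mu=\Sigma_{dS}\Sigma_{SS}^{-1}x_S$. A *learner* receives the rule and independent training records, and predicts the target of a fresh record. It has *accuracy* $\varepsilon$ if its expected risk is at most $R(\mu)+\varepsilon$.

We use one tail bound throughout. If $\xi$ is standard normal, or a conditional expectation of a standard normal, then $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Since $\xi^2\le3e^{\xi^2/8}$,
$$\mathbb E[\xi^2\mathbf 1\{|\xi|>B\}]\le5e^{-B^2/8}.\tag{1}$$

**Proposition 1 (Standard upper bounds).** Accuracy $\varepsilon$ is attainable

(i) for every sequential rule, with $\mathrm{poly}(d,\log\kappa,1/\varepsilon)$ records;

(ii) for every exogenous rule, in time $\mathrm{poly}(d,\kappa,1/\varepsilon)$;

(iii) for every sequential rule, in time $d^{O(\sqrt\kappa\log(\kappa d/\varepsilon))}$.

*Proof.* We have $I/\kappa\preceq\Sigma\preceq\kappa I$. Perturbing the block of $\Sigma$ on $S\cup\{d\}$ by $\alpha\le1/(2\kappa)$ in operator norm changes $\mu$ by at most $4\kappa^3\alpha\|x\|$. Also $\mathbb E\|x\|^2\le\kappa d$. In (i) and (ii), clip predictions and labels at $B=O(\sqrt{\log(2/\varepsilon)})$. This does not increase the loss, and by (1) restoring the true labels costs at most $\varepsilon/10$.

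(i) The admissible covariances have an $\alpha$-net of size $(d\kappa/\alpha)^{O(d^2)}$. Take $\alpha=1/\mathrm{poly}(d,\kappa,1/\varepsilon)$, minimize the empirical clipped loss over the net, and apply Hoeffding's inequality.

(ii) Estimate $\Sigma_{ij}$ by averaging $x_ix_j$ over records containing both entries. These products are unbiased and have variance at most $2\kappa^2$. With probability $1-\alpha$, $\mathrm{poly}(d,\kappa,1/\alpha)$ records give error at most $\alpha/d$ for every pair read together with probability at least $\alpha$. A test record contains some other pair with probability at most $d^2\alpha$. Use the plug-in predictor, whose clipped loss on the exceptional events is at most $4B^2$.

(iii) Assume $\kappa\ge2$ and rescale $\Sigma$ in the formula for $\mu$ to have spectrum in $[1/\kappa,1]$. Chebyshev approximation gives a polynomial $P$ of degree $r=O(\sqrt\kappa\log(\kappa d/\varepsilon))$, with coefficients $2^{O(r)}$, such that $|P(u)-1/u|^2\le\varepsilon/(2\kappa d)$ there. Thus $\Sigma_{dS}P(\Sigma_{SS})x_S$ has excess risk at most $\varepsilon/2$. It is a linear combination of the features $x_j\mathbf 1\{I\subseteq S\}$, for $j\in I$ and $|I|\le r+1$. Both the number of features and the coefficients are $d^{O(r)}$. Projected stochastic gradient descent competes with it to within $\varepsilon/2$ in $d^{O(r)}$ steps. ∎

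**Definition 3 (Learning parity with noise).** For $s,a\in\mathbb F_2^\lambda$, let $\chi_s(a)=(-1)^{\langle s,a\rangle}$. An LPN sample with noise rate $\eta\in(0,1/2)$ is a pair $(a,b)$, where $a$ is uniform and $b$ is $\chi_s(a)$ flipped with probability $\eta$. The problem is to distinguish such samples from samples with independent uniform labels. It is *hard* if, for uniform $s$, every polynomial-time test has negligible advantage, meaning $\lambda^{-\omega(1)}$.

Hardness at constant noise [20] and at noise $\lambda^{-1/2}$ [21] are standard assumptions. At constant noise, the fastest algorithm we know takes time $2^{O(\lambda/\log\lambda)}$ [22].

*Remark 1 (Arithmetic).* We count real operations and Gaussian draws. The reductions invert polynomially conditioned matrices, and they threshold statistics whose conditional standard deviations are at least $2^{-O(\lambda)}$. Polynomially many bits therefore implement them with exponentially small statistical error.

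## 4 Two lower bounds: polynomial and bounded condition number

Both bounds use one construction with two choices of building block. Throughout, $\lambda$ is sufficiently large.

**The requirement.** The rule must make a linear statistic exponentially small with good probability. Waiting for a single Gaussian to be that small would take exponentially long. Choosing the scale of each new reading adaptively avoids the wait.

**Lemma 1 (Steering a sum to zero).** Let $0<\zeta\le1/2$, $0<\delta<1$ and $0<r\le\delta^2$. There is a list of $O(\log^2(1/\zeta))$ positive weights with
$$\sum_lu_l^2\le200r^2\delta^{-4}$$
and a sequential rule for reading independent standard normals $\xi_l$ with the following property. Given any $|m_0|\le r$, with probability at least $1-\delta$ the rule ends with
$$\Big|m_0+\sum_{l\text{ read}}u_l\xi_l\Big|\le\zeta.$$

*Proof.* Put $\beta=1-2^{-11}$ and $L_t=r\delta^{-2}\beta^{2t}$. For each $t\ge0$ with $L_t>\zeta$, list as group $t$ the powers of two in $(\zeta/8,L_t/4]$. The list has the stated length, and
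$$\sum_lu_l^2\le\sum_t\frac{L_t^2}{12}\le\frac{r^2\delta^{-4}}{12(1-\beta)}\le200r^2\delta^{-4}.$$

Let $m_t$ be the current sum. The rule succeeds if $|m_t|\le\zeta$, and otherwise fails if $|m_t|>L_t$. In the remaining case it reads the variable in group $t$ whose weight $u$ lies in $(|m_t|/8,|m_t|/4]$. It has stopped by the time $L_t\le\zeta$.

For every real $y$,
$$\sqrt{|1+y|}\le1+\frac y2-\frac{y^2}8+\frac{y^3}{16}+\frac{y^4}2.$$
For $y\ge-1$, this follows from Taylor's theorem. For $y=-v<-1$, use $\sqrt{v-1}\le v/2$ and $(v-1)+v^2/8+v^3/16\le7v^4/16$. With $\rho=u/|m_t|\in(1/8,1/4]$ we obtain
$$\mathbb E\sqrt{|1+\rho\xi|}\le1-\rho^2/8+3\rho^4/2\le1-\rho^2/32\le\beta.$$
Hence the stopped process $\beta^{-t}|m_t|^{1/2}$ is a nonnegative supermartingale. It starts at most $\sqrt r$ and exceeds $\sqrt r/\delta$ on failure. The maximal inequality bounds the probability of failure by $\delta$. ∎

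**Definition 4 (Relay).** Call the elements of $\mathbb F_2^k$ *addresses*. A *relay* has outputs $V_i$ indexed by a finite set $\mathcal O\ni0$, input ports $\mathcal P\subseteq\mathbb F_2^k\times\mathcal O$ including $(0,0)$, and an ordered list of coordinates
$$X_l=c_lz_{\pi(l)}+W_l.$$
Here $z_\pi$ is the input at port $\pi$. The vector $(W,V)$ is centered Gaussian and independent of the inputs, and $\operatorname{Cov}(W)$ is nonsingular.

The relay also has a deterministic sequential rule, which is given an *active port* and a *next address* $a'$. It reads only coordinates for which $c_l=0$ or $\pi(l)$ is active. It either fails, or succeeds and names an output $i$ with $(a',i)\in\mathcal P$.

Let $z$ be the active input, $\tau=(S,X_S)$ the transcript, and $p_0$ the density of $\tau$ when $z=0$. By ignorability, a successful transcript and the value $v$ of the named output have joint density
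$$p_0(\tau)\,e^{hz-Jz^2/2}\,\varphi_w(v-m-gz).\tag{2}$$
Here $\varphi_w$ is the $N(0,w)$ density. With $C=\operatorname{Cov}(W_S)$ and $\gamma=\operatorname{Cov}(W_S,V_i)$,
$$h=c_S^\top C^{-1}X_S,\quad J=c_S^\top C^{-1}c_S,\quad m=\gamma^\top C^{-1}X_S,\quad g=-\gamma^\top C^{-1}c_S,\quad w=\operatorname{Var}(V_i\mid W_S).$$
If $h=m=0$, then (2) is unchanged by $(z,v)\mapsto(-z,-v)$. We call the relay *$\zeta$-balanced* if $|h|,|m|\le\zeta$ on every success. We write $p$ for its least success probability at $z=0$, over active ports and next addresses.

**Lemma 2 (Two relays).** For every $0<\zeta\le1/2$, the following $\zeta$-balanced relays exist.

(A) For $k=1$ and integer $1/\delta\ge200$, a relay with $\mathrm{poly}(1/\delta,\log(1/\zeta))$ coordinates and
$$p\ge1-4\delta,\qquad J\le2\delta,\qquad1-\delta\le g\le1,\qquad\delta/2\le w\le2\delta.$$

(B) For every $k$, a relay with $O(2^k\log^2(1/\zeta))$ coordinates and
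$$p=\Omega(1),\qquad J\le2,\qquad g=1/7,\qquad5/7\le w\le2.$$

*Proof.* *Balancing.* Suppose a base relay has $|h|,|m|\le r$ on success. Using the weights of Lemma 1 and fresh standard normals, append two kinds of coordinates:

- For each port $\pi$, a *backward bank* of coordinates $u_lz_\pi+\xi_l$.
- For each output $i$, a *forward bank* of coordinates $\xi'_l$. Add the full sum $\sum_lu_l\xi'_l$ to $V_i$.

Reading a backward coordinate adds $u_l$ times its value to $h$, and adds $u_l^2$ to $J$. Reading a forward coordinate of the named output adds $u_l$ times its value to $m$. Each unread one contributes $u_l^2$ to $w$. Nothing else among $h,J,m,g,w$ changes.

At $z=0$ the bank coordinates are independent standard normals. After a base success, apply Lemma 1 to $h$ using the active port's bank, and then to $m$ using the named output's bank. The relay is now $\zeta$-balanced. Its success probability is multiplied by at least $(1-\delta)^2$. Both $J$ and $w$ increase by at most $200r^2\delta^{-4}$.

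*Relay A.* Put $r=\delta^3$, $D=\delta^{-17}$ and $\sigma^2=\delta^{-24}$. Use $D$ outputs and all $2D$ ports. With independent $U_i\sim N(0,\sigma^2-\delta)$ and independent noises, define
$$X_{\pi,i}=z_\pi+U_i+N(0,\delta),\qquad V_i=-U_i.$$
Read the $D$ coordinates of the active port, and name the first $i$ with $|X_{\pi,i}|\le r$. Then
$$g=1-\delta/\sigma^2,\quad m=-gX_{\pi,i},\quad w=g\delta,\quad h=\sigma^{-2}\sum_jX_{\pi,j},\quad J=\delta^7.$$
Fail if no such $i$ exists or if $|h|>r$.

At $z=0$ the readings are independent $N(0,\sigma^2)$. Each lies in $[-r,r]$ with probability at least $r/(3\sigma)=\delta^{15}/3$. The first failure therefore has probability at most $e^{-\delta^{-2}/3}\le\delta$. By Chebyshev's inequality, the second has probability at most $\delta^7/r^2=\delta$. Balancing proves (A), since $200r^2\delta^{-4}\le\delta$.

*Relay B.* Take $\mathcal O=\mathbb F_2^k$ and only the ports $(a,a)$. Let $U$ be a standard normal vector indexed by $\mathbb F_2^{k+1}$, and let $H$ be the orthogonal Hadamard matrix on this set. Define
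$$X_a=z_{(a,a)}+U_{(0,a)}+N(0,1),\qquad X'_l=(HU)_l+N(0,1),\qquad V_i=U_{(1,i)}.$$
Given active port $(a,a)$ and next address $a'$, put $e=(1,a+a')$. Read $X_a$ and every $X'_l$ with $\langle l,e\rangle=0$. Name output $a'$.

The selected rows of $H$ form an orthonormal basis of the vectors invariant under translation by $e$. After an orthogonal transformation, the readings $X'_l$ are therefore the variables $(U_c+U_{c+e})/\sqrt2+N(0,1)$, one for each pair $\{c,c+e\}$. All are independent of $(X_a,V_{a'})$ and of each other, apart from the dependence of $(X_a,V_{a'})$ on
$$y=(U_{(0,a)}+U_{(1,a')})/\sqrt2+N(0,1).$$
At $z=0$, the pair $(X_a,y)$ has variances $2$ and covariance $1/\sqrt2$. Its covariance with $V_{a'}$ is $(0,1/\sqrt2)$. Hence
$$h=\frac{4X_a-\sqrt2\,y}7,\quad m=\frac{2\sqrt2\,y-X_a}7,\quad J=\frac47,\quad g=\frac17,\quad w=\frac57.$$
Fail unless $|h|,|m|\le r=1/60$, an event of constant probability. Balancing with $\delta=1/2$ proves (B), since $200r^2\delta^{-4}<1$. ∎

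**The chain.** Take $n\ge2$ independent copies of one relay. For relay A assume $n\delta\le1/10$, and for relay B put $\delta=1/2$. Set
$$\lambda=(n-1)k,\qquad\zeta=2^{-4\lambda}.$$
Split a secret $s\in\mathbb F_2^\lambda$ into blocks $s_2,\dots,s_n\in\mathbb F_2^k$, and put $s_1=0$. Let $V^{(0)}$ be a standard normal vector indexed by $\mathcal O$, and write $Z=V^{(0)}_0$. Port $(a,i)$ of relay $j$ receives
$$(-1)^{\langle s_j,a\rangle}V^{(j-1)}_i,$$
where $V^{(j)}$ is the output vector of relay $j$.

The vector $x$ lists the coordinates of relays $1,\dots,n$, then the *end coordinates* $E_i=V^{(n)}_i+N(0,\delta)$, and finally the target
$$Y=\theta Z+N(0,1-\theta^2),$$
where $0<\theta<1$. This is a centered Gaussian vector. Call its covariance $\Sigma_s$.

The rule draws $a=(a_2,\dots,a_n)$ uniformly from $\mathbb F_2^\lambda$, and sets $a_1=a_{n+1}=0$ and $i_0=0$. It proceeds as follows.

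1. For $j=1,\dots,n$, run relay $j$ with active port $(a_j,i_{j-1})$ and next address $a_{j+1}$. On failure, read nothing more. On success, let $i_j$ be the named output.
2. Read $E_{i_n}$.
3. Compute the conditional mean $\hat Z$ of $Z$ given the readings, *under the model $s=0$*. Read $Y$ if $|\hat Z|\le\Gamma$, where $\Gamma\ge1$ is a parameter.

This rule is sequential, runs in time $\mathrm{poly}(d)$, and does not depend on $s$.

**Lemma 3 (Size and conditioning).** With relay A, $1/\delta=O(n)$ and $\theta^2\le0.995$, both $d$ and $\kappa$ are $\mathrm{poly}(\lambda)$. With relay B and $\theta\le1/2$, we have $2^k\le d\le2^k\,\mathrm{poly}(\lambda)$ and $\kappa=O(1)$.

*Proof.* The bounds on $d$ follow from Lemma 2. For A all variances are polynomial, and so is $\|\Sigma_s\|$.

For B, write $x$ as a linear function of independent standard normals. The map from these to the outputs has rows with disjoint supports and squared norms at most $2$. The map from outputs to coordinates has columns with disjoint supports and squared norms at most $3$. Three terms remain, each of operator norm at most $1$: the coordinates' own noise variables, the entries $U_{(0,a)}$, and $HU$. Thus $\|\Sigma_s\|\le(3+\sqrt6)^2$.

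For the least eigenvalue, split a vector $y$ into its forward-bank part $y'$ and the remainder $y''$. Let $t^2=y^\top\Sigma_sy$. Every coordinate outside the forward banks has noise of variance at least $\nu^2=\min(\delta,1-\theta^2)$ that appears nowhere else. Hence $t\ge\nu\|y''\|$. The forward banks are independent standard normals, so $t\ge\|y'\|-\|\Sigma_s\|^{1/2}\|y''\|$. Together these give
$$\|y\|\le t\big(1+(1+\|\Sigma_s\|^{1/2})/\nu\big),$$
which bounds the least eigenvalue as required. ∎

Let $P_s$ be the joint law of $a$ and the record. Let $Q_s$ be obtained from $P_0$ by multiplying the target, when read, by $\chi_s(a)$.

**Lemma 4 (Only the parity survives).** $\operatorname{TV}(P_s,Q_s)\le\Delta:=4nd\zeta$.

*Proof.* Fix $a$ and put $\sigma_j=(-1)^{\langle s_j,a_j\rangle}$. Write $v_0=Z$, and let $v_j$ be the named output of relay $j$, or $0$ on failure. Let $K_j(z)$ be the law of $(\tau_j,v_j)$ on active input $z$, suppressing the port from the notation. The chain draws $(\tau_j,v_j)\sim K_j(\sigma_jv_{j-1})$.

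Let $K_j^-(z)$ be the law of $(\tau,-v)$ when $(\tau,v)\sim K_j(-z)$, and put $K_j^\circ=(K_j+K_j^-)/2$. The kernel $K_j^\circ$ is *odd*: if $(\tau,v)\sim K_j^\circ(z)$, then $(\tau,-v)\sim K_j^\circ(-z)$. We replace $K_j$ by $K_j^\circ$ in the order $j=1,\dots,n$.

Consider replacement $j$. The earlier kernels are odd and $v_0$ is symmetric. Hence $v_{j-1}$ is symmetric given the earlier transcripts, and the replacement preserves the law of $(\tau_1,\dots,\tau_j)$. Records that end in failure at or before relay $j$ are therefore unaffected.

On successful transcripts, $K_j^-(z)$ has density (2) with $(h,m)$ replaced by $(-h,-m)$. We have
$$|e^{hz}-e^{-hz}|\le|hz|(e^{hz}+e^{-hz}),\qquad\|\varphi_w(\cdot-m)-\varphi_w(\cdot+m)\|_1\le2|m|/\sqrt w.$$
So the $L^1$ distance between $K_j(z)$ and $K_j^-(z)$, restricted to success, is at most $2\zeta(|z|+w_{\min}^{-1/2})$. Here $w_{\min}$ is the lower bound on $w$ from Lemma 2, and $w_{\min}^{-1/2}\le d$.

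The law of a relay's full output vector does not depend on its inputs. Thus, for both relays,
$$\mathbb E|v_{j-1}|\le\Big(\sum_i\operatorname{Var}V_i^{(j-1)}\Big)^{1/2}\le d.$$
The rest of the record is generated by the same kernel before and after the replacement. Each replacement therefore changes its law by at most $2d\zeta$ in total variation. Symmetrizing both $P_s$ and $P_0$ costs at most $\Delta$.

In the symmetrized chain, put $v'_j=\sigma_{j+1}\cdots\sigma_nv_j$. Oddness gives $(\tau_j,v'_j)\sim K_j^\circ(v'_{j-1})$, and $v'_0=\chi_s(a)Z$ is standard normal. This is the symmetrized chain for $s=0$. The end reading is unchanged because $v'_n=v_n$. The target is $\chi_s(a)$ times the sum of $\theta v'_0$ and independent $N(0,1-\theta^2)$ noise. The two symmetrized laws thus differ exactly by the stated sign. ∎

**Lemma 5 (The signal remains).** Let $\mathcal S$ be the event that all relays succeed, and let $\Psi=\mathbb E_{P_0}[\hat Z^2\mathbf 1_{\mathcal S}]$. Then $\Psi\ge1-O(n\delta)-n^2\zeta^2$ for relay A, and $\Psi\ge e^{-O(n)}$ for relay B. For every $s$, the optimal predictor under $\Sigma_s$ has gain at least
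$$\theta^2\big(\Psi-5e^{-\Gamma^2/8}\big)-6\Gamma^2\sqrt\Delta.\tag{3}$$

*Proof.* *Probability of success.* Fix $a$ and take $s=0$. By (2), successful transcripts have joint density
$$\prod_jp_0(\tau_j)\cdot\mathbb E\exp\sum_j\big(h_jv_{j-1}-J_jv_{j-1}^2/2\big).\tag{4}$$
The expectation is over the chain $v_0\sim N(0,1)$, $v_j=m_j+g_jv_{j-1}+N(0,w_j)$. In this chain, $|\mathbb Ev_j|\le n\zeta\le1$ and $\operatorname{Var}v_j\le3$ for both relays. Apply Jensen's inequality, then integrate the transcripts from last to first:
$$P_0(\mathcal S)\ge p^n\exp(-n^2\zeta^2-2nJ_{\max}).$$
This is at least $1-O(n\delta)-n^2\zeta^2$ for A, and $e^{-O(n)}$ for B.

*Correlation of the ends.* Given successful transcripts, the law of $(v_0,\dots,v_n)$ is that chain reweighted by the exponential in (4). Define
$$I_n=0,\qquad I_{j-1}=J_j+\frac{g_j^2I_j}{1+w_jI_j}.$$
Completing squares backward shows that this law is a Gaussian Markov chain with $\operatorname{Var}v_0=1/(1+I_0)$. Step $j$ has slope $g_j/(1+w_jI_j)$ and noise variance $w_j/(1+w_jI_j)$.

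The end reading is therefore a constant, plus $Gv_0$, plus independent noise of variance $\omega$, where
$$G=\prod_j\frac{g_j}{1+w_jI_j}\le1,\qquad\omega\le\delta+\sum_jw_j\prod_{l>j}g_l^2.$$
Consequently,
$$\mathbb E[\hat Z^2\mid\tau_1,\dots,\tau_n]\ge\frac{G^2(\operatorname{Var}v_0)^2}{G^2\operatorname{Var}v_0+\omega}\ge\frac{G^2}{(1+I_0)^2(1+\omega)}.$$
For A, we have $I_j\le2n\delta$, $G\ge1-3n\delta$ and $\omega\le3n\delta$. For B, we have $I_j\le3$, $G\ge49^{-n}$ and $\omega\le4$. This proves both bounds on $\Psi$.

*Gain.* By ignorability, knowing $a$ does not improve the optimal prediction. We may therefore use $f=\chi_s(a)\theta\hat Z$. Put $F=(2Yf-f^2)\mathbf 1_{\mathcal R}$. By (1),
$$\mathbb E_{Q_s}F=\theta^2\,\mathbb E_{P_0}[\hat Z^2\mathbf 1_{\mathcal R}]\ge\theta^2\big(\Psi-5e^{-\Gamma^2/8}\big).$$
Under both $P_s$ and $Q_s$, $\mathbb EF^2\le9\Gamma^4$. Cauchy–Schwarz and Lemma 4 give $|\mathbb E_{P_s}F-\mathbb E_{Q_s}F|\le(18\Gamma^4\cdot2\Delta)^{1/2}$, which proves (3). ∎

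To turn a predictor $f$ into a test, let bars denote clipping to $[-\lambda,\lambda]$ and put
$$\psi_f=\lambda^{-2}\,\bar f\,\bar Y\,\mathbf 1_{\mathcal R}\in[-1,1].$$
Since $(\bar Y-\bar f)^2\le(Y-f)^2$, inequality (1) gives
$$\operatorname{gain}(f)\le2\lambda^2\,\mathbb E\psi_f+5e^{-\lambda^2/8}.\tag{5}$$
The next lemma converts label noise into Gaussian noise, in the manner of the rejection kernels of [23].

**Lemma 6 (Reduction from noisy parity).** Put $\ell=\frac12\ln\frac{1-\eta}\eta$ and $t=\theta\Gamma/\sqrt{1-\theta^2}$, and assume $t^2\le\ell/2$. Suppose a learner uses $N$ records and has expected gain $\gamma_s$ under $\Sigma_s$. There is a test that runs the learner once and uses $(N+1)\,\mathrm{poly}(d)$ further time. On uniform labels it accepts with probability $1/2$. On LPN samples with secret $s$ it accepts with probability at least
$$\frac12+\frac{\gamma_s-5e^{-\lambda^2/8}}{4\lambda^2}-(N+1)\big(\Delta+2e^{-\ell^2/(8t^2)}\big).\tag{6}$$

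*Proof.* Given a sample $(a,b)$, simulate the model $s=0$ with addresses $a$, up to the target. If the target is to be read, its conditional law in that model is $N(\mu_0,v)$, where $|\mu_0|/\sqrt v\le t$. Draw $Y^\circ$ from this law. Then draw a sign $c$ with mean
$$\min\Big\{1,\ \frac{\tanh(|\mu_0Y^\circ|/v)}{1-2\eta}\Big\},$$
and record $|Y^\circ|\operatorname{sign}(\mu_0)\,b\,c$, with $\operatorname{sign}(0)=1$.

The magnitude of an $N(\chi_s(a)\mu_0,v)$ variable has the law of $|Y^\circ|$. Given magnitude $y$, its sign has mean $\chi_s(a)\tanh(\mu_0y/v)$. On LPN samples, $\mathbb E[b\mid a]=(1-2\eta)\chi_s(a)$, and $\tanh\ell=1-2\eta$. So the simulation agrees with $Q_s$ unless $|\mu_0Y^\circ|/v>\ell$. That event requires a standard normal to exceed $\ell/(2t)$ in magnitude, and has probability at most $2e^{-\ell^2/(8t^2)}$.

Simulate $N+1$ records. Train on the first $N$, evaluate $\psi_f$ on the last, and accept with probability $(1+\psi_f)/2$. With uniform labels, the sign of the last target is an independent fair coin, so $\mathbb E\psi_f=0$. With LPN labels, Lemma 4 and (5) give (6). ∎

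**Theorem 1 (Hardness at polynomial condition number).** In each case below, there are $d,\kappa\le\mathrm{poly}(\lambda)$, a polynomial-time sequential rule, and covariances $\Sigma_s$ for $s\in\mathbb F_2^\lambda$, such that every polynomial-time learner has at most negligible expected gain for uniform $s$.

(a) LPN is hard at some constant noise rate. Then the optimal gain is at least $1/(2\ln^2\lambda)$ for every $s$.

(b) LPN is hard at noise rate $\lambda^{-c}$ for some $c>0$. Then the optimal gain is at least $0.99$ for every $s$.

Under either assumption, no learner attains accuracy $\varepsilon$ for all sequential rules in time $\mathrm{poly}(d,\kappa,1/\varepsilon)$.

*Proof.* Use relay A with $n=\lambda+1$, $\Gamma=10$ and $\delta=1/(Cn)$, where $C$ is a large integer constant. Lemma 3 bounds $d$ and $\kappa$, so $\Delta\le2^{-3\lambda}$. Lemma 5 gives $\Psi-5e^{-\Gamma^2/8}\ge0.998$.

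Take $\theta=1/\ln\lambda$ in (a) and $\theta^2=0.995$ in (b). The optimal gains follow from (3). In both cases $t^2\le\ell/2$ and $\ell/t=\Omega(\log\lambda)$. The last term of (6) is therefore negligible for polynomial $N$. Averaging (6) over $s$, a non-negligible positive gain would give a non-negligible advantage against LPN. ∎

**Theorem 2 (Hardness at bounded condition number).** There are absolute constants $\kappa_0$ and $C$ with the following property. For every large $k$ there is an efficient sequential rule in a dimension $2^k\le d\le2^k\,\mathrm{poly}(k)$. Suppose a learner for this rule runs in time $T$ and has accuracy $d^{-C}$ whenever $\kappa\le\kappa_0$. Then LPN in dimension $\lambda=k^2$, at any constant noise rate, can be solved in time $T\,\mathrm{poly}(d)$.

In particular, polynomial $T$ would solve LPN in time $2^{O(\sqrt\lambda)}$, and $T=d^{o(\log d/\log\log d)}$ would solve it in time $2^{o(\lambda/\log\lambda)}$.

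*Proof.* Use relay B with $n=k+1$, $\Gamma=\lambda$ and $\theta=\lambda^{-2}$. Lemma 3 gives the dimension and condition number. Again $\Delta\le2^{-3\lambda}$. By (3), the optimal gain is at least $e^{-O(k)}\ge2d^{-C}$ for a suitable $C$. The learner therefore has $\gamma_s\ge d^{-C}$ for every $s$.

We may assume $T\le2^\lambda$, since otherwise exhaustive search suffices. As $t\le2/\lambda$, the last term of (6) is $O(2^{-2\lambda})$. The test thus has advantage $1/\mathrm{poly}(d)$ for every secret. Repeating it $\mathrm{poly}(d)$ times on fresh samples solves LPN with high probability. The final claims follow from $\log d=\Theta(\sqrt\lambda)$. ∎

*Remark 2 (Why there are two relays).* Relay A loses only an $O(\delta)$ fraction of the signal, so its chain can be polynomially long. It pays for this with large variances. Relay B loses a constant fraction, which limits the length to $O(\log d)$. It compensates by choosing among $2^k$ secret signs at each link while keeping the covariance bounded.

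## 5 Statistical queries and Kalman filtering

An SQ algorithm [24] chooses functions of a record with values in $[-1,1]$ and receives their means up to a tolerance. This is the usual abstraction of methods built from empirical averages, including moment and gradient methods.

**Corollary 1 (The unconditional form).** Consider any family from Theorem 1 or 2. An algorithm making at most $2^{\lambda/4}$ queries of tolerance $2^{-\lambda/4}$ can be answered so that its predictor has gain at most $3\lambda^22^{-\lambda/4}$, except with probability $O(2^{-\lambda/4})$ over $s$ and its coins. The scale $2^{\lambda/4}$ is $2^{d^{\Omega(1)}}$ for Theorem 1 and $d^{\Omega(\log d)}$ for Theorem 2.

*Proof.* Fix the coins and put $\alpha=2^{-\lambda/4}$. Split a query $\psi$ into its even and odd parts in the target. Let $\psi_0(a)$ and $\psi_1(a)$ be their conditional means under $P_0$. Then
$$\mathbb E_{Q_s}\psi=\mathbb E_a\psi_0(a)+\mathbb E_a[\psi_1(a)\chi_s(a)].$$
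By Parseval's identity, the last term exceeds $\alpha/2$ in magnitude for at most $4/\alpha^2$ secrets. For every other secret, Lemma 4 makes $\mathbb E_a\psi_0$ a valid answer.

These answers do not depend on $s$, so neither does the predictor $f$ they produce. Treat $\psi_f$ as one more query. Its even part vanishes, so (5) gives the bound on the gain. At most $4(2^{\lambda/4}+1)/\alpha^2$ secrets were excluded. ∎

**Corollary 2 (The filtering form).** Consider time-invariant linear Gaussian systems with $d$ sensors, state dimension $d^2$, known nilpotent dynamics and a known output matrix. The noise covariances have norm at most $\kappa$, and each sensor's noise variance is at least $1/(2\kappa)$. A known efficient scheduler uses past readings to poll at most one sensor per step. If LPN is hard at some constant noise rate, then for every $c>0$ no polynomial-time online predictor has expected squared-loss regret $\mathrm{poly}(d,\kappa)\,T^{1-c}$ against the Kalman filter over $T$ steps.

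*Proof.* Take $\Sigma_s$ from Theorem 1(a). Let $w_t\sim N(0,\Sigma_s-I/(2\kappa))$ be independent, and let the state be the shift register $(w_{t-1},\dots,w_{t-d})$. Sensor $i$ reports $(w_{t-i})_i+N(0,1/(2\kappa))$. At time $jd+i$, for $1\le i\le d$, poll sensor $i$ if the rule would read coordinate $i$. Each period of length $d$ then produces an independent record from $\Sigma_s$.

The Kalman prediction is the conditional mean, so every poll contributes nonnegative expected regret. Choose one of $N$ periods uniformly as the test record, and feed the predictor training records in the earlier periods. The resulting learner has excess risk at most $\mathrm{poly}(d,\kappa)(Nd)^{1-c}/N$. For a large enough polynomial $N$, this is below half the optimal gain, contradicting Theorem 1(a). ∎

## 6 Verification

Two exact calculations illustrate the mechanism. The proofs do not depend on them.

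### 6.1 The cancellation in three coordinates

Let $x_1,x_2,x_3$ have unit variances, with $\Sigma_{12}=\rho\sigma_1$, $\Sigma_{23}=\rho\sigma_2$ and $\Sigma_{13}=0$, for signs $\sigma_1,\sigma_2$ and $\rho^2<1/2$. The determinant is $1-2\rho^2$, and
$$(1-2\rho^2)\,x^\top\Sigma^{-1}x=(1-\rho^2)(x_1^2+x_3^2)+x_2^2-2\rho x_2(\sigma_1x_1+\sigma_2x_3)+2\rho^2\sigma_1\sigma_2x_1x_3.$$
At $x_2=0$, the likelihood depends on the signs only through their product. In a relay, $h$ and $m$ play the role of $x_2$.

### 6.2 The failure of pairwise averages

Take a forward-bank coordinate $\xi$ of weight $u$, and a base coordinate $X$ of the next relay fed by the same output. Their covariance is $\pm u$, with a secret sign. An exogenous rule that often read both would reveal that sign.

Under our rule, $X$ is read only after the preceding relay succeeds. In the symmetrized chain of Lemma 4, its mean given the earlier transcripts is exactly zero. The available products $\xi X$ then have mean zero for either sign.

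## 7 Limitations and future directions

**Assumptions.** Theorem 1 and Corollary 2 assume polynomial hardness of LPN. Excluding polynomial time through Theorem 2 requires the stronger assumption that LPN has no $2^{O(\sqrt\lambda)}$ algorithm. Corollary 1 is unconditional but applies only to SQ algorithms. The polynomial degrees in relay A are large and have not been optimized.

**What is not claimed.** Our rules produce no complete records, so we study prediction of observed entries, which needs no identifiability of $\Sigma$. Some failure of overlap is necessary. If every $x$ is read in full with inverse-polynomial probability, regressing each coordinate on its predecessors, as in [8], recovers $\Sigma$ efficiently.

**Future directions.** We leave open the case where each individual reading decision has probability bounded away from zero and one. The filtering result uses many sensors, and the case of a single stationary scalar output is also open. So is the exact dependence on $\kappa$ between the two regimes studied here.

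## 8 Conclusion

Value-dependent reading leaves the Gaussian predictor unchanged and the sample complexity polynomial, but it changes the computational problem. A known rule can use optional stopping to hide individual covariance signs and expose only their parities. Under a standard cryptographic assumption, there is therefore no general polynomial-time method for learning to predict from Gaussian data missing at random.

## References

1. D. B. Rubin. Inference and missing data. *Biometrika*, 1976.
2. A. P. Dempster, N. M. Laird, D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
3. G. D. Murray. Contribution to the discussion of [2]. *JRSS B*, 1977.
4. F. J. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 1954.
5. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
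6. E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
7. E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.
8. T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 1957.
9. P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.
10. K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
11. S. Balakrishnan, M. J. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, 2017.
12. J. M. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
13. J. M. Robins, R. D. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.*, 1997.
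14. E. Hazan, R. Livni, Y. Mansour. Classification with low rank and missing data. *ICML*, 2015.
15. M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*, 2020.
16. A. Tsiamis, G. J. Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.
17. O. Anava, E. Hazan, A. Zeevi. Online time series prediction with missing data. *ICML*, 2015.
18. A. K. Ruwanpathirana, H. Tyagi, S. G. W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.
19. I. Diakonikolas, D. M. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. *COLT*, 2024.
20. A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
21. M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
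22. A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
23. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
24. M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
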